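# CONVERSE THEOREMS FOR DISCOUNTED, POSITIVE AND NEGATIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dynamic programming with total rewards has three classical cases: the discounted and positive cases of Blackwell [2], [3], and the negative case of Strauch [20]. They arose as three convenient ways of giving a sum to an infinite series of rewards. Many other ways of judging a plan have been studied since, among them long-run averages, non-geometric discounting, utilities of the whole future, and measures of risk. For each of them one has to ask again whether stationary plans suffice and whether the improvement routines work. We answer these questions for a large class of criteria at once, by proving converses to seven theorems of [2]. The three classical cases turn out to be the only answers.

Suppose that each day's transition produces an outcome in a Borel set $C$, for instance a reward in $[0,1]$. A plan and an initial state determine the law $\mu$ of the stream of outcomes $(c_1,c_2,\cdots)$, and the plan is judged by a number $\rho(\mu)$. We assume throughout that

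(i) $\rho$ is bounded and Borel measurable;

(ii) $\rho(a\mu+(1-a)\nu)$ is continuous in $a\in[0,1]$;

(iii) $\rho$ is not indifferent to what follows the first outcome (see Section 3).

We do not assume that $\rho$ is an expectation, that it satisfies a recursion, or that it gives little weight to the distant future.

Call $\rho$ *discounted*, *positive* or *negative* if, for a continuous non-decreasing $\varphi$,

$$\rho(\mu)=\varphi\Big(\int u\,d\mu\Big),\qquad u=\sum_{n=1}^\infty \beta(c_1)\cdots\beta(c_{n-1})\,g(c_n),\tag{1}$$

where $g,\beta$ are bounded Borel functions on $C$, $0\le\beta\le1$, $u$ is bounded, and respectively $\sup\beta<1$, $g\ge0$ or $g\le0$. Under (i)–(iii) we prove the following, where a "problem" has Borel sets of states and acts and plans are Borel measurable.

(1) *Every problem with countably many acts has $\epsilon$-optimal stationary plans if and only if $\rho$ is discounted.* (Theorem 4(a)).

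(2) *Every problem has $(p,\epsilon)$-optimal stationary plans if and only if $\rho$ is positive.* (Theorem 4(b)).

(3) *Every problem with finitely many acts has an optimal stationary plan if and only if $\rho$ is negative.* (Theorem 4(c)).

(4) *A plan that cannot be improved in one step is always optimal if and only if $\rho$ is positive with $\varphi$ strictly increasing.* (Theorem 4(d)).

(5) *Each of the following holds in all problems if and only if $\rho$ is negative with $\varphi$ strictly increasing: an optimal plan, if there is one, can be taken stationary; Howard improvement is valid; Eaton-Zadeh improvement is valid.* (Theorem 4(e)).

(6) *If $\rho$ depends only on the distributions of the separate days' outcomes, any one of these seven properties forces a constant discount factor $\beta<1$.* (Theorem 5).

Results (1)–(3) remain true if stationary plans are allowed to randomize.

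The "if" statements are in substance known [2], [3], [9], [20]. Our contribution is the "only if" statements. The closest earlier result is due to Kozachinskiy [14]: if $C$ is finite, $\rho$ is the expectation of a continuous function $u$, and all finite problems have optimal stationary plans, then $u$ is discounted. Continuity of $u$ excludes long-run criteria from the outset, and it leaves no distinction between the three cases. Kreps [15] gave sufficient conditions, upper and lower convergence, for an expected utility to behave as in the negative and positive cases. Recursive utilities, and in particular outcome-dependent discount factors, have been derived from axioms on preferences by Koopmans [13], Epstein [8], and Bowling, Martin, Abel and Dabney [6]. Hammond [10] derived the independence axiom from consistency in decision trees. Section 4 uses ideas from all of these. Converse theorems for functionals of a finite sum of rewards are in [17], and for uncertain laws of motion in [1].

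Result (1) and the first part of (5) depend on allowing uncountably many states. With countably many states, those two properties hold in the positive case also (Ornstein [19], Blackwell [4]), and with Borel states they hold in the positive case almost everywhere (Frid [9], Orkin [18]). The two constructions that we need are in Section 5. One of them uses the determinacy of Borel games.

**2. Probabilistic definitions and notation.** Borel sets and conditional probabilities are as in [2]. Fix a non-empty Borel set $C$. Let $X$ be the set of *streams* $x=(c_1,c_2,\cdots)$ with terms in $C$, and write $x^n=(c_n,c_{n+1},\cdots)$. A *law* is a probability on $X$. The set $P$ of laws has the $\sigma$-field generated by the maps $\mu\to\mu(B)$. We write $\delta_x$ for the law concentrated at $x$, and $\mu u$ for $\int u\,d\mu$. The stream consisting of $c$ followed by $x$ is $cx$, and $c\mu$ is the image of $\mu$ under $x\to cx$. The *segment* $[\mu,\nu]$ is the set of mixtures of $\mu$ and $\nu$.

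We need two lemmas. The first is a form of the von Neumann-Morgenstern theorem in which mixing is allowed to turn a strict preference into indifference.

LEMMA 1. *Let $F$ be a non-constant real function on $P$, continuous on segments. Suppose there are no $\mu,\nu,\mu',\nu'$ such that $\mu-\nu$ is a positive multiple of $\mu'-\nu'$, $F(\mu)>F(\nu)$ and $F(\mu')<F(\nu')$. Then $F=\psi\circ L$, where $L$ is affine on $P$ and $\psi$ is continuous and non-decreasing on the interval $L(P)$.*

PROOF. Let $V$ be the space of finite signed measures on $X$ with total mass 0. Let $K$ consist of those $d\in V$ such that $F(\mu)\ge F(\nu)$ whenever $\mu-\nu$ is a positive multiple of $d$. Then $K$ is a cone, $K\cup-K=V$, and $K\ne V$.

The cone $K$ is closed under addition. For let $d_1,d_2\in K$ and $\mu-\nu=t(d_1+d_2)$, $t>0$. Choose a law $\kappa$ which is at least a positive multiple of $|d_1|+|d_2|$, and let $0<e<1$. Go from $(1-e)\nu+e\kappa$ to $(1-e)\mu+e\kappa$ in $2N$ steps, equal alternately to $(1-e)td_1/N$ and $(1-e)td_2/N$. For large $N$ the path stays in $P$, and no step decreases $F$. Letting $e\to0$ gives $F(\mu)\ge F(\nu)$.

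Next,

$$\text{if } d+ed'\in K \text{ for arbitrarily small } e>0,\text{ then } d\in K.\tag{2}$$

To see this, let $\mu-\nu$ and $\mu'-\nu'$ be positive multiples of $d$ and $d'$. Then $F((1-a)\mu+a\mu')\ge F((1-a)\nu+a\nu')$ for arbitrarily small $a>0$, so $F(\mu)\ge F(\nu)$.

Choose $d_0$ with $-d_0\notin K$, so that $d_0\in K$, and put $\ell(d)=\sup\{t:d-td_0\in K\}$. If this set of $t$ were empty or unbounded above, (2) would give $-d_0\in K$. So $\ell(d)$ is finite, and (2) shows that $d-\ell(d)d_0$ belongs to the subspace $K\cap-K$. Thus $V$ is the direct sum of this subspace and the line through $d_0$, $\ell$ is linear, and $\ell(d)\ge0$ implies $d\in K$. Fix $\mu_0$ and put $L(\mu)=\ell(\mu-\mu_0)$. Then $L(\mu)\ge L(\nu)$ implies $F(\mu)\ge F(\nu)$. Continuity of $\psi$ follows from continuity of $F$ on segments.

The second lemma says that, although $\psi$ may have flat parts, any level of $L$ can be detected by mixing.

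LEMMA 2. *Let $F=\psi\circ L$ be non-constant, with $L$ affine and $\psi$ continuous and non-decreasing. There is a number $\theta$ with the following property. For every real $z$ there are $a\in(0,1)$ and $\kappa\in P$ such that $F(a\mu+(1-a)\kappa)$ is a non-decreasing function of $L(\mu)$, is less than $\theta$ exactly when $L(\mu)<z$, and tends to $\theta$ as $L(\mu)\to z$.*

PROOF. Take $\theta$ strictly between two values of $\psi$, and let $t$ be the least point with $\psi(t)=\theta$. It is interior to $L(P)$, so for small $a$ there is a $\kappa$ with $az+(1-a)L(\kappa)=t$.

**3. Dynamic programming definitions and notation.** A *context* is a map of $P$ into itself of the form

$$\Gamma\mu=\alpha\,c\mu+(1-\alpha)\lambda,\qquad 0<\alpha\le1,\ c\in C,\ \lambda\in P.$$

A *criterion* is a bounded Borel function $\rho$ on $P$, continuous on segments, such that $\rho\circ\Gamma$ is non-constant for some context $\Gamma$. This last requirement is (iii). For finite $C$ it says just that $\rho$ is not a function of the distribution of $c_1$ alone. Conditions (i) and (ii) hold, for example, for the mean, the variance and the conditional value at risk of any bounded Borel function of the stream, and for the lower limit of the average expected reward when rewards are bounded. They exclude quantiles, and expected totals that can be infinite.

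A *problem* consists of non-empty Borel sets $S$ of states and $A$ of acts, a law of motion $q(\cdot\mid s,a)$, and a Borel function $r(s,a,s')$ with values in $C$. As in [2], a *plan* $\pi$ chooses each act, possibly at random, as a Borel function of the history. The *stationary* plan $f^{(\infty)}$ always uses $f(s)$ in state $s$, and a *Markov* plan uses $f_n(s)$ on day $n$. Such plans are non-randomized unless we say otherwise. The plan $(f,\pi)$ uses $f$ for one day and then starts $\pi$; if $f\equiv a$ we write $(a,\pi)$.

The *return* $I(\pi)(s)$ is the value of $\rho$ at the law of the stream produced by $\pi$ from $s$. A plan $\pi^*$ is *$\epsilon$-optimal* if $I(\pi)\le I(\pi^*)+\epsilon$ at all states for every $\pi$, and *optimal* if this holds with $\epsilon=0$. For a probability $p$ on $S$, it is *$(p,\epsilon)$-optimal* if for every $\pi$ the inequality holds $p$-almost everywhere.

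We consider seven properties of a criterion. Each is required to hold in every problem. The corresponding theorem of [2] is given in brackets.

P1. If $A$ is countable, there is an $\epsilon$-optimal stationary plan for every $\epsilon>0$. [7(a)]

P2. There is a $(p,\epsilon)$-optimal stationary plan for every $p$ and $\epsilon>0$. [6(b)]

P3. If $A$ is finite, there is an optimal stationary plan. [7(b)]

P4. If $I(a,\pi)\le I(\pi)$ for all $a$, then $\pi$ is optimal. [6(d), applied to $I(\pi)$]

P5. If some plan is optimal, so is some stationary plan. [6(c), with $\epsilon=0$]

P6. If $I(f,\pi)\ge I(\pi)$, then $I(f^{(\infty)})\ge I(f,\pi)$. [8(a)]

P7. If $f=f_0$ where $I(f_0^{(\infty)})\ge I(f_1^{(\infty)})$ and $f=f_1$ elsewhere, then $I(f^{(\infty)})\ge\max_i I(f_i^{(\infty)})$. [8(b)]

Two devices will be used in building problems. First, we adjoin to the states a copy of $X$, in which $x$ moves to $x^2$ whatever the act. Every transition into a state $x$ of this copy has the first term of $x$ as its outcome. To *exit with law $\lambda$* is to move to a $\lambda$-distributed point of the copy. The outcomes from that day on then have law $\lambda$.

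Second, an *entrance to $s$ through $\Gamma$* is a new state from which, whatever the act, the system moves to $s$ with outcome $c$ with probability $\alpha$, and otherwise exits with law $\lambda$. The state $s$ may be random. If the stream from $s$ onward has law $\mu$, the return at the entrance is $\rho(\Gamma\mu)$.

Neither (ii) nor (iii) can be omitted from our results. In both of the following examples $C=\{0,1\}$.

EXAMPLE 1. (Only the first day counts). Let $\rho(\mu)=|\mu\{c_1=1\}-\frac12|$. P3 holds, since it is enough to choose the best first act. But $\rho$ is not monotone on segments, so it does not have the form (1).

EXAMPLE 2. (The worst case). Let $\rho(\mu)$ be the essential infimum of $\sum2^{-n}c_n$. The operator $w\to\max_a\operatorname{ess\,inf}(r+w)/2$, the infimum being taken under $q(\cdot\mid s,a)$, is a contraction, and P3 follows in the usual way. Some laws have value $\frac12$, while every proper mixture of a law of value 0 and a law of value 1 has value 0. This is impossible for a non-decreasing function of an expectation.

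**4. Reduction to an expected utility.**

THEOREM 1. *Suppose a criterion $\rho$ has one of the properties* P1–P7, *where in* P1–P3 *the stationary plans may be randomized. Then $\rho(\mu)=\varphi(\mu u)$, where $\varphi$ is continuous and non-decreasing, $u$ is Borel with infimum* 0 *and supremum* 1, *and*

$$u(cx)=g(c)+\beta(c)u(x)\tag{3}$$

*for Borel functions $g,\beta\ge0$ with $g+\beta\le1$. Under* P4, P6 *or* P7, *$\varphi$ is strictly increasing.*

PROOF. Each of P1, P2, P3, P5 implies

(W) A problem with two acts which has an optimal plan has a $(p,\epsilon)$-optimal randomized stationary plan for all $p$ and $\epsilon>0$.

Call a problem with acts 0, 1 *simple* if the act matters only at certain *decision states*, where both acts are exits. Each of P4, P6, P7 implies

(M) In a simple problem, if $I(0^{(\infty)})\ge I(1^{(\infty)})$ at all decision states, the same is true at all states.

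Indeed, apply P4 to $\pi=0^{(\infty)}$, or P6 to $f\equiv0$ and $\pi=1^{(\infty)}$, or P7 to $f_i\equiv i$. We use only (W) or (M).

*Step 1. Contexts cannot conflict.* Let each of $\Gamma,\Gamma'$ be a context or the identity. We claim:

(N) There are no $\mu\ne\nu$ such that, on $[\mu,\nu]$, $\rho\circ\Gamma$ attains its maximum only at $\mu$ and $\rho\circ\Gamma'$ only at $\nu$.

Otherwise take one decision state, with exits $\mu$ and $\nu$, and entrances to it through $\Gamma$ and $\Gamma'$. For the identity, the decision state itself serves as the entrance. Whichever exit is at least as good at the decision state is strictly worse at one entrance, contrary to (M). There is an optimal plan, since a plan can remember its initial state and choose the best point of $[\mu,\nu]$ for that state. But a randomized stationary plan uses the wrong exit for one of the entrances with probability at least $\frac12$. By continuity on segments it loses there at least a fixed positive amount. With $p$ uniform on the two entrances, this contradicts (W).

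*Step 2. An affine representation.* Choose a context $\Gamma^*$ for which $F=\rho\circ\Gamma^*$ is non-constant. For $0<a\le1$, the map $\mu\to\Gamma^*(a\mu+(1-a)\kappa)$ is again a context.

We check the hypothesis of Lemma 1. Suppose $\mu-\nu$ and $\mu'-\nu'$ are positive multiples of $d$, with $F(\mu)>F(\nu)$ and $F(\mu')<F(\nu')$. Shortening the segments, we may suppose that $F$ attains its maximum on $[\mu,\nu]$ only at $\mu$, and on $[\mu',\nu']$ only at $\nu'$. Let $\mu_0,\nu_0$ be the positive and negative parts of $d$, normalized to be laws. Then $\mu=a\mu_0+(1-a)\kappa$ and $\nu=a\nu_0+(1-a)\kappa$ for some $a,\kappa$, and similarly for $\mu',\nu'$. This gives two contexts which violate (N) on $[\mu_0,\nu_0]$.

So $F=\psi\circ L$ with $L$ affine. Lemma 2 gives a number $\theta$ and, for each real $z$, a context $\Gamma_z$ such that $\rho(\Gamma_z\mu)$ is a non-decreasing function of $L(\mu)$ and

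$$\rho(\Gamma_z\mu)<\theta\iff L(\mu)<z,\qquad \rho(\Gamma_z\mu)\to\theta\ \text{ as } L(\mu)\to z.\tag{4}$$

If $\Gamma$ is any context or the identity, then

$$L(\mu)>L(\nu)\ \text{ implies }\ \rho(\Gamma\mu)\ge\rho(\Gamma\nu).\tag{5}$$

For otherwise replace $\nu$ by the point nearest to $\mu$ at which $\rho\circ\Gamma$ attains its maximum on $[\mu,\nu]$. Then $\Gamma_{L(\mu)}$ and $\Gamma$ violate (N).

Take $\Gamma$ to be the identity in (5). The conclusion extends to the case $L(\mu)=L(\nu)$: mix $\mu,\nu$ with equal small amounts of $\mu_1,\nu_1$, where $L(\mu_1)>L(\nu_1)$, and pass to the limit. Hence $\rho=\varphi\circ L$, with $\varphi$ continuous, non-decreasing and non-constant.

If $L(c\mu)<L(c\nu)$, Lemma 2 applied to $\rho$ gives a context with $\rho(\Gamma\mu)<\rho(\Gamma\nu)$. So by (5), $L(\mu)>L(\nu)$ implies $L(c\mu)\ge L(c\nu)$. A linear functional which is non-negative wherever a given non-zero one is positive is a non-negative multiple of it. Therefore

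$$L(c\mu)=g(c)+\beta(c)L(\mu),\qquad\beta(c)\ge0.\tag{6}$$

*Step 3. $L$ is an integral.* By (4), $L$ is Borel. Extend it linearly to finite signed measures. For any law $m$, the map $h\to L(hm)$ is a Borel linear functional on the separable space of $m$-integrable functions. It is therefore continuous, by Banach's theorem that Borel homomorphisms of Polish groups are continuous ([11], 9.10). Thus

$$L(hm)=\int hu_m\,dm$$

for a bounded Borel $u_m$. Any sequence of laws is absolutely continuous with respect to a single $m$, so $L$ is bounded on $P$. Normalize it to have infimum 0 and supremum 1, relabeling the $\Gamma_z$ accordingly. Then $0\le u_m\le1$ almost everywhere. Put $u(x)=L(\delta_x)$. We show that $u=u_m$ almost everywhere, so that $L(m)=mu$.

If not, the support of the joint distribution of $(u,u_m)$ contains a point $(y,y')$ with $y\ne y'$. Put $z=(y+y')/2$ and $\delta=|y-y'|/5$. After conditioning $m$ on a suitable Borel set $E$, we may suppose that throughout $E$ one of the two functions lies in $[z+2\delta,z+3\delta]$ and the other in $[z-3\delta,z-2\delta]$.

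Choose $\lambda$ with $L(\lambda)=z$. Form a simple problem with a decision state $d_x$ for each $x\in E$, whose exits are $\delta_x$ and $\lambda$. Add an entrance $e_x$ to each $d_x$, and one more entrance $e$ to a random $d_x$, where $x$ has distribution $m$. If exit $\delta_x$ is used with probability $h(x)$, the streams following $e_x$ and $e$ have $L$-values

$$z+h(x)(u(x)-z)\qquad\text{and}\qquad z+\int h\,(u_m-z)\,dm.$$

So one act, call it 0, is better after every $e_x$, and the other is better after $e$. Where the better exit is $\lambda$, let the entrance be through $\Gamma_z$. Where it is $\delta_x$, let the entrance be through $\Gamma_{z+2\delta}$.

At each entrance, always using the better act returns at least $\theta$. Using it with probability at most $\frac12$ leaves $L$ at least $\delta/2$ below the threshold, and so returns at most $\theta-2\epsilon$, for a fixed $\epsilon>0$. Since act 0 is at least as good at every decision state, this contradicts (M).

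The plan which uses act 1 if the initial state is $e$, and act 0 otherwise, is optimal. Let $p$ put mass $\frac12$ at $e$ and spread the rest over the $e_x$ according to $m$. A $(p,\epsilon)$-optimal randomized stationary plan must use act 0 with probability more than $\frac12$ at almost every $d_x$, and then it loses at least $2\epsilon$ at $e$. This contradicts (W).

*Step 4. Conclusion.* Now $u$ has infimum 0 and supremum 1, and (6) gives (3). Solving (3) at two streams with different values of $u$ shows that $g,\beta$ are Borel. Letting $u(x)$ tend to 0 and to 1 gives $g\ge0$ and $g+\beta\le1$. Extend the bounded function $\varphi$ to $[0,1]$ by continuity, and beyond $[0,1]$ with slope 1.

If $\varphi$ is not strictly increasing, there are $\mu,\nu$ with $\mu u<\nu u=z$ and $\rho(\mu)=\rho(\nu)$. Then (M) would give $\rho(\Gamma_z\mu)\ge\rho(\Gamma_z\nu)$, contrary to (4). The theorem is proved.

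Equation (3) does not determine $u$. For instance, every function of the stream which is unchanged by deleting the first term satisfies it with $g=0$, $\beta=1$. The next section prepares for deciding which solutions can occur.

**5. Two goal problems.** A *goal system* is a Borel set of states, with two acts, a law of motion, and a Borel set of *goal* states. The *success* of a plan from a state is its probability of ever being in a goal state.

Blackwell and Ramakrishnan [5], following a non-Borel example of Ornstein [19], showed that stationary plans need not be uniformly good for reaching a goal. We need the same for randomized Markov plans. We use Ornstein's idea of assembling a bad state from states at which the plan is nearly at its worst.

THEOREM 2. *There is a goal system with a non-empty set $S_0$ of states such that success arbitrarily near* 1 *is possible from each state of $S_0$, while the success of every randomized Markov plan has infimum* 0 *on $S_0$.*

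PROOF. There is one absorbing state which is not a goal, called death. The other states are all labelings of the infinite binary tree by the symbols $*,0,\frac12,\frac14,\cdots$, with the product topology. A tree is a goal if its root has label $*$. If the root has a numerical label $e$, act $a$ leads to death with probability $e$, and otherwise to the subtree at the $a$th child of the root. Let $S_0$ be the set of trees from which success arbitrarily near 1 is possible.

Fix a randomized Markov plan. Let $M_t$ be the infimum over $S_0$ of its success when it is started on day $t$. A tree with root label 0 and both subtrees equal to $s\in S_0$ is in $S_0$, so $M_t\le M_{t+1}$. Let $M=\lim M_t$, and suppose $M>0$. Choose $t_1<t_2<\cdots$ with $M_{t_n}\ge M-4^{-n}$. Choose $s_n\in S_0$ from which the success, starting on day $t_n+2$, is at most $M+4^{-n}$.

Define trees $b_1,b_2,\cdots$ as follows. The root of $b_t$ has label 0, and act 0 leads to $b_{t+1}$. Act 1 also leads to $b_{t+1}$, unless $t=t_n$ for some $n$. In that case it leads to the tree with root label $2^{-n}$ and both subtrees $s_n$. Every $b_t$ is in $S_0$, since one can wait for a large $n$ before using act 1.

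Let $w_n$ be the plan's success from $b_{t_n}$ on day $t_n$, and let $p_n$ be its probability of using act 1 there. Success requires using act 1 at some $b_{t_k}$. Hence $w_n\le\sum_{k\ge n}p_k$ and $w_{n+1}\le M+4^{-n}$, and so

$$M-4^{-n}\le w_n\le(1-2^{-n}p_n)(M+4^{-n}).$$

It follows that $p_n\le2^{1-n}/M$. Then $w_n\to0$, although $w_n\ge M-4^{-n}$. This contradiction shows that $M=0$, and so $M_1=0$.

THEOREM 3. *There is a goal system in which one plan has success* 1 *from every state, while every non-randomized Borel Markov plan has success less than $\frac14$ from some state.*

We use two known results. The first is Martin's theorem that an infinite two-person game of perfect information, with arbitrary sets of moves and a winning set which is Borel in the product of the discrete topologies, is determined ([11], 20.5). The way we apply it is adapted from Marks [16].

The second is contained in Theorem 2 of Kiefer, Mayr, Shirmohammadi and Totzke [12]. *There is a game on a countable directed graph, in which the successor of each vertex is chosen either by Max, by Min, or by chance with fixed probabilities, such that: each vertex of Max has at most two successors; from each vertex Max has a strategy which reaches a target with probability* 1 *against all strategies of Min; and for each strategy of Max which depends only on the current vertex and the day, there are an initial vertex and a strategy of Min for which the target is reached with probability less than $\frac14$.* Since a randomized strategy is a mixture of pure ones, this strategy of Min can be taken pure.

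PROOF. A *reply at $v$* is a function $\tau$ which assigns a next vertex to each finite path that starts at $v$ and ends at a vertex of Min. Its *$j$th level* is its restriction to paths with $j$ vertices. The replies at $v$ form a countable product of countable sets.

Our states are the pairs $(v,\tau)$, where $\tau$ is a reply at $v$, and the goals are those with $v$ in the target. The next vertex $v'$ is chosen by the act, by $\tau$, or by chance, according to the owner of $v$. The next state consists of $v'$ and the reply at $v'$ induced by $\tau$. Consider the plan which ignores $\tau$ and uses Max's winning strategy for the initial vertex. It is Borel, and has success 1 everywhere.

Let $(f_1,f_2,\cdots)$ be a Borel Markov plan. It can see the whole of $\tau$, and we must show that this is of no use. Let $v$ be a vertex of Max with two successors $v_0,v_1$, so that a reply at $v$ is a pair $(\tau_0,\tau_1)$ of replies at $v_0,v_1$. For each $n$ consider the following auxiliary game. In round $j=1,2,\cdots$, player 0 names the $j$th level of $\tau_0$, and then player 1 names the $j$th level of $\tau_1$. Player 0 wins if $f_n(v,(\tau_0,\tau_1))=1$, and otherwise player 1 wins. By Martin's theorem one of them has a winning strategy.

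Put $\sigma_n(v)=i$ if player $1-i$ has a winning strategy. That strategy gives a map $\Phi_{v,n}$ from replies at $v_i$ to replies at $v_{1-i}$ such that

$$f_n(v,(\tau_0,\tau_1))=i\quad\text{whenever}\quad\tau_{1-i}=\Phi_{v,n}(\tau_i).\tag{7}$$

The $j$th level of $\Phi_{v,n}(\tau_i)$ depends only on the first $j$ levels of $\tau_i$.

Now $\sigma$ is a strategy of Max depending only on the vertex and the day. Choose an initial vertex $v^*$ and a reply $\tau$ which holds it below $\frac14$. We define another reply $\tau'$ at $v^*$. On paths consistent with $\sigma$, let $\tau'=\tau$. Next let $h$ be a path of $n$ vertices, consistent with $\sigma$, which ends at a vertex $v$ of Max with two successors, and let $i=\sigma_n(v)$. We require that the reply induced by $\tau'$ after $hv_{1-i}$ be the image under $\Phi_{v,n}$ of the reply induced by $\tau'$ after $hv_i$.

These requirements can be met by induction on the number $N$ of vertices in a path. For fixed $N$, first treat the consistent paths. Then treat those whose first departure from $\sigma$ is made on day $n$, for $n=N-1,N-2,\cdots,1$. The values needed as input to $\Phi_{v,n}$ belong to paths which extend $hv_i$ and have at most $N$ vertices. Such paths depart from $\sigma$ later than day $n$, if at all, so these values have already been defined.

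By (7), the plan $(f_1,f_2,\cdots)$ started at $(v^*,\tau')$ always chooses as $\sigma$ does. Along the resulting paths $\tau'$ chooses as $\tau$ does. The success is therefore less than $\frac14$.

**6. The three cases.** We can now prove the principal theorem. The terms discounted, positive and negative refer to (1).

THEOREM 4. *Let $\rho$ be a criterion.*

(a) P1 *holds if and only if $\rho$ is discounted.*

(b) P2 *holds if and only if $\rho$ is positive.*

(c) P3 *holds if and only if $\rho$ is negative.*

(d) P4 *holds if and only if $\rho$ is positive with $\varphi$ strictly increasing.*

(e) *Each of* P5, P6, P7 *holds if and only if $\rho$ is negative with $\varphi$ strictly increasing.*

*Parts* (a)–(c) *remain true if* P1–P3 *allow randomized stationary plans.*

PROOF OF SUFFICIENCY. Let $J(\pi)$ be the expectation of the $u$ in (1), as a function of the initial state. It is enough to prove each property for $J$, since $\varphi$ is non-decreasing, uniformly continuous on bounded intervals, and in (d), (e) strictly increasing.

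We may regard $J$ as the total reward in an ordinary problem. In that problem the daily reward is $\int g(r)\,dq$, and after an outcome $c$ the system survives with probability $\beta(c)$ and otherwise passes to an absorbing state with no rewards. If $\sup\beta<b<1$, we may instead use survival probability $\beta(c)/b$ and discount factor $b$. So (a) follows from Theorem 7(a) of [2].

Part (b) follows from Frid's theorem ([9]; see also [7]): in a Borel problem with non-negative rewards and bounded optimal return, for every $p$ and $\gamma<1$ some stationary plan earns at least $\gamma$ times the optimal return $p$-almost everywhere.

The remaining arguments are those of [2], [3], [20]. Put

$$T_fw(s)=\int[g(r)+\beta(r)w(s')]\,dq(s'\mid s,f(s)),\qquad r=r(s,f(s),s').$$

Then $T_f$ is monotone, $J(f,\pi)=T_fJ(\pi)$, and $J(f^{(\infty)})=\lim T_f^n0$.

For (d), $w=J(\pi)$ is non-negative and $T_aw\le w$ for all $a$. By induction, $w$ bounds the expectation of the first $n$ terms of $u$ under any plan. So $\pi$ is optimal.

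If $g\le0$, then for bounded Borel $w\le0$,

$$T_fw\ge w\quad\text{implies}\quad J(f^{(\infty)})\ge\lim T_f^nw\ge T_fw\ge w.\tag{8}$$

Taking $w=J(\pi)$ gives P6, and taking $w=\max_iJ(f_i^{(\infty)})$ gives P7. If $\pi$ is optimal and $w=J(\pi)$, then $w$ is at most the average of $T_aw$ over the first act of $\pi$. The Lemma in Section 2 of [2] gives a Borel $f$ for which $T_fw$ is at least this average, and (8) gives P5. Finally, if $A$ is finite and $U=\max_aT_a$, then $U^n0$ decreases to a function $w$ which bounds every $J(\pi)$ and satisfies $Uw=w$. Choosing $f$ to attain the maximum and using (8) gives P3.

PROOF OF NECESSITY. Take $u,g,\beta,\varphi$ from Theorem 1, and $\theta,\Gamma_z$ from (4). We call $\mu u$ the *utility* of $\mu$. Every number in $(0,1)$ is the utility of some law. Define

$$u_-(x)=\sum_{n}\beta(c_1)\cdots\beta(c_{n-1})g(c_n),$$

$$u_+(x)=u_-(x)+\prod_n\beta(c_n)=1-\sum_n\beta(c_1)\cdots\beta(c_{n-1})\,[1-g(c_n)-\beta(c_n)].$$

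Both satisfy (3), and iterating (3) gives $0\le u_-\le u\le u_+\le1$. If $u=u_-$, then $\rho$ is positive. If $u=u_+$, it is negative. If both hold, then $\prod\beta(c_n)=0$ for every stream. This forces $\sup\beta<1$, so $\rho$ is discounted.

The difference $D$ of any two solutions of (3) satisfies

$$D(x)=\beta(c_1)\cdots\beta(c_{n-1})D(x^n).\tag{9}$$

For a stream $x$ and numbers $y_n\in(0,1)$, the *ladder* is the following problem with states $1,2,\cdots$. At $n$ you may *go*, which produces $c_n$ and leads to $n+1$, or *stop*, which is an exit with utility $y_n$.

In view of the last sentence of Theorem 1, the following five assertions complete the proof.

*(A) Each of* P1, P2 *implies $u=u_-$.* Suppose $u(x)-u_-(x)=\delta>0$. By (9), $u(x^n)\ge\delta$ for all $n$ and $\prod\beta(c_n)\ge\delta$. So the numbers $b_n=1-\beta(c_n)$ have a finite sum. Choose $\eta>0$ with $z=(1-2\eta)\delta>2\eta$, and delete enough initial terms of $x$ that $\sum b_n<\eta^2$. Put $e_n=b_n/\eta+\eta2^{-n}$, so that $\sum e_n<2\eta$.

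Take a state $d$ with acts $1,2,\cdots$. With probability $e_n$, act $n$ exits with utility $\eta$. Otherwise it produces $c_n$ and returns to $d$. Using the acts in order produces $x$ with probability at least $1-2\eta$, and so has utility at least $z$.

A randomized stationary plan uses act $n$ with some fixed probability $p_n$. Since $g(c_n)\le b_n\le\eta e_n$, its utility $w$ satisfies

$$w\le\sum p_n[\eta e_n+b_n+(1-e_n)w]\le w+(2\eta-w)\sum p_ne_n.$$

Thus $w\le2\eta<z$. At an entrance to $d$ through $\Gamma_z$, every such plan loses at least a fixed positive amount. So P1 and P2 fail.

*(B)* P4 *implies $u=u_-$.* If $u(x)>u_-(x)$, take the ladder with $y_n=\frac12(u+u_-)(x^n)$. By (3), going once and then stopping has the same utility as stopping at once. So the plan which always stops satisfies the hypothesis of P4. But never stopping has greater utility, and $\varphi$ is strictly increasing.

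*(C) Each of* P3, P6, P7 *implies $u=u_+$.* Put $D=u_+-u$, and suppose $D(x)>0$. Take the ladder with $y_n=u(x^n)+\frac n{n+1}D(x^n)$. By (3) and (9), starting at $n$ and stopping at $N\ge n$ has utility

$$u(x^n)+\frac N{N+1}D(x^n),$$

while never stopping has utility $u(x^n)$.

From state 1 the utility $z=u_+(x)$ is approached but not attained. By (4), no plan is optimal at an entrance to state 1 through $\Gamma_z$, so P3 fails.

Under P6 or P7, $\varphi$ is strictly increasing. P6 then fails when $\pi$ always stops and $f$ always goes. P7 fails when $f_0$ stops at the odd states and $f_1$ at the even states, because the resulting $f$ never stops.

*(D) Each of* P1, P5 *implies $u=u_+$.* Suppose again that $D(x)>0$. Given a goal system, form a problem with states $(s,n)$, $n\ge1$. If $s$ is a goal, both acts exit with utility $u(x^n)+\frac12D(x^n)$. Otherwise the outcome is $c_n$ and the next state is $(s',n+1)$, where $s'$ is chosen as in the goal system.

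By (3) and (9), the utility from $(s,n)$ does not depend on when a goal is reached. A plan with success $w$ has utility

$$u(x^n)+\tfrac12wD(x^n).$$

Add an entrance to each $(s,1)$ through $\Gamma_z$, where $z=u(x)+\frac14D(x)$. At an entrance, success at least $\frac12$ returns at least $\theta$, and success less than $\frac14$ returns at most $\theta-2\epsilon$, for a fixed $\epsilon>0$. A stationary plan in this problem, started at $(s,1)$, is a Markov plan in the goal system.

If we use the system of Theorem 2, no randomized stationary plan is $\epsilon$-optimal, so P1 fails. If we use the system of Theorem 3, the plan with success 1 is optimal at all states, but no stationary plan is $\epsilon$-optimal. So P5 fails.

*(E)* P5 *implies that $\varphi$ is strictly increasing.* We adapt Example 3 of [2]. Suppose $\varphi$ is constant on $[y,z]$, where $0<y<z<1$. Let $B$ be a Borel subset of the unit square whose projection on the first axis is not Borel. Take $A=[0,1]$ and states $d_t$, $0\le t\le1$. At $d_t$, act $a$ exits with a fixed law of utility $z$ if $(t,a)\in B$, and with a fixed law of utility $y$ otherwise. For each $(t,a)\in B$ add an entrance to $d_t$ through $\Gamma_z$.

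All plans have the same return at $d_t$. So a plan which uses act $a$ after the entrance $(t,a)$ is optimal. If $f^{(\infty)}$ were optimal, then by (4) the projection of $B$ would be the Borel set $\{t:(t,f(d_t))\in B\}$. This contradiction finishes the proof.

COROLLARY. *For a criterion,* P1 *is equivalent to* P2 *and* P3 *together. All seven properties hold if and only if it is discounted with $\varphi$ strictly increasing.*

PROOF. By (A) and (C), P2 and P3 together give $u_-=u=u_+$, and hence P1. By (A) and (D), P1 gives the same equalities, so a discounted criterion is both positive and negative. The rest follows from the theorem.

**7. Further results.** In [2] the discount factor is introduced to deal with series of rewards such as $1-1+1-\cdots$. One might hope that some other method of summing or averaging the expected rewards would serve as well. Under (i)–(iii), none does.

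THEOREM 5. *Let $\rho$ be a criterion which depends only on the sequence of marginal distributions of $c_1,c_2,\cdots$. Then each of* P1–P3 *holds if and only if*

$$\rho(\mu)=\varphi\Big(\sum_{n=1}^\infty\beta^{n-1}\int g(c_n)\,d\mu\Big)$$

*for a constant $\beta\in(0,1)$, a bounded Borel $g$, and a continuous non-decreasing $\varphi$. Each of* P4–P7 *holds if and only if this is so with $\varphi$ strictly increasing.*

PROOF. Adding a constant to $g$ only translates $\varphi$, so such a $\rho$ is discounted, positive and negative. Sufficiency therefore follows from Theorem 4.

For necessity, take $u,g,\beta$ from Theorem 1. The laws

$$\tfrac12(\delta_{cx}+\delta_{c'y})\qquad\text{and}\qquad\tfrac12(\delta_{cy}+\delta_{c'x})$$

have the same marginals, and so do their images under any context. By (4) they have the same utility. By (3) this says that

$$(\beta(c)-\beta(c'))(u(x)-u(y))=0,$$

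so $\beta$ is constant. If $\beta=1$, then $g=0$, $u_-\equiv0$ and $u_+\equiv1$. This is impossible, since $u$ is non-constant and, by (A)–(D), equals $u_-$ or $u_+$. So $\beta<1$ and $u=u_-$. Condition (iii) excludes $\beta=0$. The statement about $\varphi$ follows from Theorem 1 and (E).

REMARKS. Theorem 3 is proved only for non-randomized plans, and we do not know whether Theorem 4(e) remains true when the stationary plan in P5 may be randomized. We have not characterized the criteria for which Markov plans are $(p,\epsilon)$-optimal, as in the Corollary to Theorem 2 of [2]. Example 2 shows that a classification without (ii) would have to include further cases.
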